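# Polynomial-Time Insdel List Decoding up to Capacity for Explicit Reed–Solomon Codes over Large Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson-type bounds for insertion and deletion (insdel) errors show that suitable Reed–Solomon codes of length $n$ and rate $R$ have short lists when fewer than $(1-2R)n$ symbols are deleted and not too many are inserted. These bounds give no way of finding the list, and Liu, Tjuawinata and Xing asked for an efficient algorithm.

We give such an algorithm for an explicit family of Reed–Solomon codes of every rate, with specially chosen evaluation points in fields of size $2^{O(n^9\log n)}$. For any fixed $\varepsilon>0$ and $\tau_I\ge0$, it list decodes from $(1-R-\varepsilon)n$ deletions together with $\tau_In$ insertions in deterministic polynomial time. The output list has polynomial size, and the deletion fraction is optimal up to $\varepsilon$. The proof shows that these codes can be list recovered up to capacity from input lists whose size is a small constant multiple of $n$. It also gives an algorithmic form of the Brascamp–Lieb bound for subspace designs, whose running time is polynomial in the input list size at any fixed gap to capacity.

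## I. Introduction

A code is useful for list decoding only if it has two properties:

1. few codewords lie close to any received word;
2. these codewords can be found efficiently.

For Reed–Solomon codes in the Hamming metric, the Johnson bound gives the first property and the Guruswami–Sudan algorithm [GS99] gives the second.

For insdel errors, Liu, Tjuawinata and Xing [LTX23] derived the first property from the minimum Levenshtein distance and applied their bound to several families of codes. They left the second property open. For Reed–Solomon codes the obstacle is that the decoder no longer knows which evaluation point belongs to which received symbol.

**Open problem:** Can Reed–Solomon codes be list decoded from insdel errors in polynomial time? If so, up to what radius?

We show that for suitable evaluation points in a large field, polynomial time suffices at every constant gap to the information-theoretic limit.

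### A. Informal definition and brief literature review

To list decode a code of length $n$ from $(\tau_I,\tau_D)$ errors is to find every codeword that can be turned into the received word by at most $\tau_In$ insertions and $\tau_Dn$ deletions. Over large alphabets, codes of rate $R$ can tolerate any constant $\tau_I$ and any $\tau_D<1-R$, but no larger deletion fraction [HSS18]. We refer to $1-R$ as capacity. The construction in [HSS18] attaches synchronization symbols to the coordinates and is not linear.

Linear codes obey the half-Singleton bound: an $[n,k]$ linear code uniquely corrects at most $n-2k+1$ insdel errors [CGHL23]. Reed–Solomon codes attain this bound over fields of size $n^{O(k)}$ [CST23] and approach it over fields of linear size [CGLZ25].

We also use *list recovery*. Here each coordinate comes with a list of at most $\ell$ symbols, and one seeks the codewords that meet many of these lists.

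### B. Previous Results

Johnson-type bounds for insdel codes appear in [HY20], [LTX23] and [Yan26]. The bounds of [HY20] and [LTX23] require $\tau_D$ to be below the relative Levenshtein distance, which for a linear code means $\tau_D<1-2R+o(1)$. For fixed $k$, Li [Li26] proved that some Reed–Solomon codes have bounded lists as soon as $k+1$ symbols survive.

On the algorithmic side, Singhvi [Sin26] treated $k=2$. Fan, Kuijper and Zhu [FKZ26] decode up to the half-Singleton bound in time $O(n^{k+3})$ for fixed $k$. The work closest to ours is that of Banerjee, Con, Wachter-Zeh and Yaakobi [BCWY25]. They reduce insdel decoding to list recovery and correct $t$ errors in polynomial time when $tk=O(n)$.

In the Hamming metric, Reed–Solomon codes have recently been list decoded up to capacity [BCPZZ26], [Jer26]. The reduction from a constant fraction of insdel errors asks for more, because it produces input lists of size $\ell=\Theta(n)$.

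Large $\ell$ is difficult even for folded Reed–Solomon codes. Linear algebra confines their output list to a small subspace [GW13], but the pruning arguments of [KRSW23] and [Tam24] are quasi-polynomial in $\ell$. Brakensiek, Chen, Dhar and Zhang [BCDZ25] used a Brascamp–Lieb inequality to bound the list size by a polynomial in $\ell$, and asked whether this can be made algorithmic. Goyal and Guruswami [GG25] efficiently compute a compact description of a superset of the list.

### C. Our Main Contribution

**Theorem 1.1** (Informal restatement of Theorem 6.1). *For every $n\ge3$ there are $n$ explicit evaluation points in a field of size $2^{O(n^9\log n)}$ with the following property. For fixed $\varepsilon>0$ and $\tau_I\ge0$ and large $n$, the Reed–Solomon code of any rate $R\le1-\varepsilon$ on these points can be list decoded from $(\tau_I,1-R-\varepsilon)$ errors in deterministic time $n^{O(1/\varepsilon^2)}$.*

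This follows from a list recovery theorem for the same codes.

**Theorem 1.2** (Informal restatement of Theorem 5.1). *Let $s=\Omega(n)$. Given $s^2$ pairs (coordinate, symbol), all codewords of the code of dimension $k$ that agree with at least $k+2s$ pairs can be found in polynomial time.*

On such an input, the Guruswami–Sudan algorithm needs about $s\sqrt k$ agreements. Theorem 1.2 rests in turn on a general algorithm.

**Theorem 1.3** (Informal restatement of Theorem 4.1). *A given space of codewords with the subspace design property can be list recovered, at any fixed gap to its design parameter, in time polynomial in $n$, in its dimension and in $\ell$.*

For folded Reed–Solomon codes this answers the algorithmic question of [BCDZ25], with a larger exponent than in their list-size bound.

### D. Our Technique

The matched positions of a codeword and the received word form an increasing chain. We guess this chain at a coarse scale, which leaves a constant number of list recovery problems. We then lift each problem from the finite field to $\mathbb F_p[T]$, preserving all linear relations of low degree. The use of small relations in a very large field recalls the lattice attacks of [BN00].

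Our evaluation points are truncations of the Lambert $W$-function, and they all satisfy the same first-order differential equation in $T$. Differentiating a received symbol therefore yields an evaluation of another polynomial, whose degree is larger by at most one. In this way an ordinary Reed–Solomon symbol behaves like a symbol of a multiplicity code.

This lets us adapt the linear interpolation of Guruswami and Wang [GW13] and the Wronskian argument of Guruswami and Kopparty [GK16]. The Wronskian does not vanish to high order because the first integral $xe^{Tx}$ of the equation is transcendental.

It remains to search a subspace of dimension up to $\Theta(n)$. We turn the critical-subspace proof of the Brascamp–Lieb inequality [BCCT08], [CDK+13] into a recursion. For coordinate projections, an analogous step underlies worst-case optimal join algorithms [NPRR18]. We find the subspaces through noncommutative rank, using a connection from [GGOW18]. To allow errors, we reduce to $O(\log n)$ coordinates with a potential modelled on derandomized matrix Chernoff bounds [WX08].

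### E. Comparison

| Result | Errors | Decoding time |
|---|---|---|
| [HY20], [LTX23] | $\tau_D<1-2R$, with $\tau_I$ limited in terms of $R$ and $\tau_D$ | no Reed–Solomon decoder |
| [BCWY25] | $t$ errors, $tk=O(n)$ | polynomial |
| [FKZ26] | $n-2k+1$ errors, $k$ fixed | $O(n^{k+3})$ |
| Theorem 6.1 | $\tau_D\le1-R-\varepsilon$, any constant $\tau_I$ | polynomial |

Our result includes rates above $1/2$, where the minimum distance guarantees nothing. It also has limitations. The evaluation points are special, and each symbol has $O(n^9\log n)$ bits, an exponent we have not optimized. Near capacity we prove a polynomial list size, not a constant one.

### F. Organization

Section II collects the tools and defines the codes. Section III treats list recovery without errors, and Section IV extends it to general agreement. Section V proves the list recovery theorem for our codes, and Section VI deduces the main theorem. Section VII gives two further applications.

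## II. Preliminaries

Write $[n]=\{1,\dots,n\}$. Decoding algorithms are deterministic, numerical inputs are rational, and linear maps are given by matrices. We use freely that linear algebra over $\mathbb F_p(T)$ takes time polynomial in the dimensions, the degrees and $\log p$.

**Definition 1.** Let $\mathcal C$ be a code of length $n$ and $\mathbf y$ a word of length $N$. *List decoding $\mathcal C$ from $(\tau_I,\tau_D)$ errors* means finding all $\mathbf c\in\mathcal C$ such that
$$\ell_{\mathtt{LCS}}(\mathbf c,\mathbf y)\ge\max\{n-\tau_Dn,\;N-\tau_In\},\tag{1}$$
where $\ell_{\mathtt{LCS}}$ is the length of a longest common subsequence.

Condition (1) says exactly that $\mathbf y$ arises from $\mathbf c$ by at most $\tau_In$ insertions and $\tau_Dn$ deletions. It can be tested in polynomial time.

**Definition 2.** Let $\pi_i:V\to V_i$, $i\in[t]$, be linear maps between finite-dimensional spaces over a finite field. A vector $\lambda\in\mathbb R_{\ge0}^t$ is *feasible* for these maps if
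$$\dim W\le\sum_i\lambda_i\dim\pi_i(W)\quad\text{for every subspace }W\subseteq V.\tag{2}$$

The next two lemmas are forms of known results. The Appendix states those results and derives the lemmas from them.

**Lemma 2.1** (Discrete Brascamp–Lieb inequality). *If $\lambda$ is feasible and has positive entries, then for all $g_i:V_i\to\mathbb R_{\ge0}$,*
$$\sum_{v\in V}\prod_ig_i(\pi_i(v))^{\lambda_i}\le\prod_i\Big(\sum_{z\in V_i}g_i(z)\Big)^{\lambda_i}.$$

**Lemma 2.2.** *Given integers $b\ge1$ and $b_1,\dots,b_t\ge0$ in unary, a subspace $W$ maximizing $b\dim W-\sum_ib_i\dim\pi_i(W)$ can be found in polynomial time.*

We now define the codes. For $n\ge3$ put
$$G=4n^4,\qquad P=(n+1)G,\qquad M=2P+1,\qquad H=n^2M.$$

**Definition 3.** Let $p>M$ be prime and let $u_1,\dots,u_n\in\mathbb F_p$ be distinct. Put
$$w_i(T)=\sum_{j=1}^{M}\frac{(-j)^{j-1}}{j!}\,u_i^{\,j}\,T^{j-1}\in\mathbb F_p[T].$$
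Let $\mathbb F_q=\mathbb F_p(\theta)$ have degree $n^2H+1$ over $\mathbb F_p$, and let $\alpha_i=w_i(\theta)$. Define
$$\mathcal C_{n,k}=\{(f(\alpha_1),\dots,f(\alpha_n)):f\in\mathbb F_q[x],\ \deg f<k\}.$$

The $w_i$ have distinct constant terms $u_i$ and degree below that of $\theta$. So the $\alpha_i$ are distinct, and $\mathcal C_{n,k}$ is an ordinary $[n,k]$ Reed–Solomon code.

For an explicit instance, take the least prime $p>M$ and $u_i=i$. Then $\log q=O(n^9\log n)$, and the field can be constructed in deterministic polynomial time [Sho90].

Over $\mathbb Q$, the untruncated series is $w=W(uT)/T$, where $W$ is the Lambert function, so $we^{Tw}=u$. Differentiation gives $(1+Tw)\partial_Tw=-w^2$. The first $M$ coefficients have denominators prime to $p$, and therefore
$$(1+Tw_i)\,T\partial_Tw_i\equiv-Tw_i^2\pmod{T^M}.\tag{3}$$

## III. List Recovery without Errors

We begin with the case in which every list must be met. Let $S_i\subseteq V_i$, $i\in[t]$, be nonempty sets of size at most $\ell$, and put
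$$\Gamma(\lambda)=\prod_i|S_i|^{\lambda_i}.$$
Fix an integer $r_0\ge\dim V\ge1$ and let $Q=r_0t(r_0t+1)$. Call $\lambda$ *admissible* if it is feasible and all its entries lie in $\{1/Q,2/Q,\dots,1\}$.

For a subspace $W$, the maps on $W$ are the restrictions of the $\pi_i$. The maps on $V/W$ are the induced maps $\bar\pi_i:V/W\to V_i/\pi_i(W)$.

Lowering an entry $\lambda_j>1$ to $1$ preserves feasibility. Indeed, for any subspace $U$, applying (2) to $U\cap\ker\pi_j$ gives
$$\dim U\le\dim\pi_j(U)+\sum_{i\ne j}\lambda_i\dim\pi_i(U).$$

**Lemma 3.1.** *Suppose that $\lambda$ is admissible and no $\pi_i$ is injective. In time polynomial in $r_0$ and the input length, one can find a subspace $0\ne W\ne V$ and a vector $\lambda'$ such that $\lambda'$ is admissible on both $W$ and $V/W$, and $\Gamma(\lambda')\le\ell^{1/r_0}\Gamma(\lambda)$.*

*Proof.* Let $r=\dim V$ and $d_i=\dim\pi_i(V)$. Among the indices with $d_i>0$, choose $j$ minimizing $|S_j|^{1/d_j}$. Let $\lambda^*$ have $j$-th entry $r/d_j$ and all other entries zero. Since $r\le\sum_i\lambda_id_i$, we have $\Gamma(\lambda^*)\le\Gamma(\lambda)$.

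Consider the vectors
$$\lambda^{(a)}=(1-a/Q)\lambda+(a/Q)\lambda^*,\qquad a=0,\dots,Q.$$
Each has $\Gamma(\lambda^{(a)})\le\Gamma(\lambda)$ and satisfies (2) for the subspace $V$. The first is feasible, while the last violates (2) for $\ker\pi_j$.

All denominators divide $Q^2d_j$. So Lemma 2.2 finds the least $a$ for which $\lambda^{(a)}$ is infeasible, together with a violating subspace $W$. Necessarily $0\ne W\ne V$.

Put $\mu=\lambda^{(a-1)}$ and $\eta=r_0t/Q<1$. Then $\mu$ is feasible and $\mu_i\le\lambda_i^{(a)}+1/Q$, so
$$\sum_i\mu_i\dim\pi_i(W)<\dim W+\eta.$$
Subtracting this from (2) for $\mu$ and a subspace $U\supsetneq W$ gives
$$\sum_i\mu_i\dim\bar\pi_i(U/W)>\dim(U/W)-\eta>0.$$
In particular, some $\dim\bar\pi_i(U/W)$ is at least $1$. Hence adding $\eta$ to every entry of $\mu$ makes it feasible on $V/W$, and it remains feasible on $W$.

Take $\lambda_i'=\min\{1,\lceil Q\mu_i\rceil/Q+\eta\}$. This vector is admissible on both spaces. Moreover $\lambda'_i\le\mu_i+1/(r_0t)$, which gives the bound on $\Gamma(\lambda')$. ∎

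**Theorem 3.2.** *Let $\lambda$ be feasible and $\ell=\max_i|S_i|$. All $v\in V$ with $\pi_i(v)\in S_i$ for every $i$ can be listed in time $\ell^{\sum_i\lambda_i}$ times a polynomial in the input length.*

*Proof.* Let $r_0=\dim V$. Make $\lambda$ admissible by rounding its entries up to positive multiples of $1/Q$ and capping them at $1$. This multiplies $\Gamma(\lambda)$ by at most $\ell$.

If some $\pi_i$ is injective, test the preimages of the elements of $S_i$. Otherwise apply Lemma 3.1 and proceed as follows.

1. Recursively solve the problem on $V/W$, with the images of the $S_i$ as lists and with weights $\lambda'$.
2. For each solution $v+W$, recursively solve the problem on $W$, with lists $(S_i-\pi_i(v))\cap\pi_i(W)$ and weights $\lambda'$. Add $v$ to each result.

All these lists are nonempty, and the procedure returns exactly the required vectors.

We claim that an instance of dimension $r$ uses at most $(2r-1)\ell^{r/r_0}\Gamma(\lambda)$ calls. This is clear when there is no recursion.

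Otherwise, for a coset $z$ of $\pi_i(W)$, let $g_i(z)=|S_i\cap z|$. The value of $\Gamma$ in the call for $v+W$ is $\prod_ig_i(\bar\pi_i(v+W))^{\lambda_i'}$. By Lemma 2.1 on $V/W$, these values sum to at most $\Gamma(\lambda')$. The value in step 1 is also at most $\Gamma(\lambda')$. With $r'=\dim W$, induction bounds the number of calls by
$$1+\big((2(r-r')-1)+(2r'-1)\big)\ell^{(r-1)/r_0}\Gamma(\lambda')\le(2r-1)\ell^{r/r_0}\Gamma(\lambda).$$

Each call takes polynomial time to set up. Each terminal call returns at most $\ell$ vectors, and each vector is passed through at most $r_0$ levels. The time bound follows. ∎

## IV. List Recovery for General Agreement

This section proves the following extension of Theorem 3.2.

**Theorem 4.1.** *Let $V$ be a space of dimension $r\ge1$ over a finite field. Let $\pi_i:V\to V_i$, $i\in[n]$, be linear maps with the subspace design property*
$$\sum_{i=1}^n\dim(W\cap\ker\pi_i)\le\kappa n\dim W\quad\text{for every subspace }W\subseteq V.\tag{4}$$
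*Let $0<\varepsilon\le1-\kappa$, and let $S_i\subseteq V_i$ have size at most $\ell$. Then at most*
$$(2nr/\varepsilon)^{O(1/\varepsilon^2)}\,\ell^{2/\varepsilon}$$
*vectors $v$ satisfy $\pi_i(v)\in S_i$ for at least $(\kappa+\varepsilon)n$ indices $i$. They can be listed in time bounded by this quantity times a polynomial in the input length.*

Identify $[n]$ with $\mathbb Z_n$. Put $\psi_i(W)=\dim\pi_i(W)$ and $c=1-\kappa$. By (4), the average of $\psi_i(W)$ over $i$ is at least $c\dim W$. We first show that short sequences of indices nearly retain this property.

**Lemma 4.2.** *Let $t=\lceil32\varepsilon^{-2}(1+\ln(64nr/\varepsilon^2))\rceil$. In time polynomial in $t$ and the input length, one can find $\sigma_1,\dots,\sigma_t\in\mathbb Z_n$ such that, for all $i\in\mathbb Z_n$ and all subspaces $W$,*
$$\sum_{b=1}^t\psi_{i+\sigma_b}(W)\ge(c-\varepsilon/2)\,t\dim W.$$

*Proof.* Each $\psi_i$ is monotone and grows by at most $1$ per added dimension. It is also submodular:
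$$\psi_i(A+W)+\psi_i(A\cap W)\le\psi_i(A)+\psi_i(W).$$
For a sum $\phi$ of such functions and an integer $j$, define
$$g_j(\phi)=\max_W\,\big(j\dim W-\phi(W)\big).$$
This is a nonnegative integer, and it is zero for $j\le0$.

Let $j\ge1$, and let $A$ attain $g_{j-1}(\phi)$. For any $W$, put
$$d=\dim(W+A)-\dim W=\dim A-\dim(A\cap W).$$
Submodularity and the choice of $A$ give
$$\phi(W+A)-\phi(W)\le\phi(A)-\phi(A\cap W)\le(j-1)d.$$
Also $\psi_i(W+A)-\psi_i(W)\le d$. So replacing $W$ by $W+A$ does not decrease $j\dim W-\phi(W)-\psi_i(W)$. It follows that
$$g_j(\phi+\psi_i)\le g_j(\phi)-\psi_i(A).$$
Testing $A$ in the definition of $g_{j-2}$ shows that $\dim A\ge g_{j-1}(\phi)-g_{j-2}(\phi)$. Hence
$$\frac1n\sum_ig_j(\phi+\psi_i)\le g_j(\phi)-c\big(g_{j-1}(\phi)-g_{j-2}(\phi)\big).\tag{5}$$

Let $\beta=1-\varepsilon/8$ and $\Phi(\phi)=\sum_{j\ge1}\beta^jg_j(\phi)$. Summing (5) with weights $\beta^j$ gives
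$$\frac1n\sum_i\Phi(\phi+\psi_i)\le\big(1-c\beta(1-\beta)\big)\Phi(\phi).\tag{6}$$
If $\phi$ has at most $t$ summands, then $g_j(\phi)=jr-\phi(V)$ for $j\ge t$. Lemma 2.2 supplies the remaining terms, so $\Phi(\phi)$ can be computed exactly.

Choose $\sigma_1,\sigma_2,\dots$ in turn, each time minimizing $\sum_i\Phi(\phi_i)$, where $\phi_i$ is the sum of $\psi_{i+\sigma_b}$ over the shifts chosen so far. This total starts at $nr\beta/(1-\beta)^2\le64nr/\varepsilon^2$. By (6), after $t$ steps it is at most
$$(64nr/\varepsilon^2)\,e^{-c\beta(1-\beta)t}.$$

Let $J=\lceil(c-\varepsilon/2)t\rceil$. We have $\beta^{-1}\le e^{(1-\beta)/\beta}$ and $c\beta^2t-J\ge\varepsilon t/4-1>0$. Thus, for every $i$,
$$g_J(\phi_i)\le\frac{64nr}{\varepsilon^2}\exp\Big(-\frac{1-\beta}{\beta}\,(c\beta^2t-J)\Big)\le\frac{64nr}{\varepsilon^2}\exp\Big(-\frac{\varepsilon^2t}{32}+\frac\varepsilon8\Big)<1.$$
Hence $g_J(\phi_i)=0$, which says that $\phi_i(W)\ge J\dim W$ for all $W$. ∎

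*Proof of Theorem 4.1.* Consider any $i\in\mathbb Z_n$ and any $B\subseteq[t]$ with $|B|\ge(\kappa+\varepsilon)t$. Dropping the at most $(c-\varepsilon)t$ terms outside $B$ from Lemma 4.2 leaves
$$\sum_{b\in B}\psi_{i+\sigma_b}(W)\ge(\varepsilon t/2)\dim W.$$
So the constant weight $2/(\varepsilon t)$ is feasible for the maps $\pi_{i+\sigma_b}$, $b\in B$, and the weights sum to at most $2/\varepsilon$.

Discard the pair $(i,B)$ if one of the corresponding lists is empty. Otherwise, Theorem 3.2 finds the vectors meeting all these lists. By Lemma 2.1, applied to indicator functions, there are at most $\ell^{2/\varepsilon}$ of them.

Now let $v$ meet at least $(\kappa+\varepsilon)n$ lists. Averaged over $i$, the number of $b$ for which $v$ meets $S_{i+\sigma_b}$ is at least $(\kappa+\varepsilon)t$. So $v$ is found for some pair $(i,B)$. There are at most $n2^t$ pairs, and we finish by testing every candidate. ∎

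## V. List Recovery of the Reed–Solomon Codes

We now return to the codes of Definition 3.

**Theorem 5.1.** *Let $k,s\ge1$ be integers with $k+2s\le n$, and let $\Omega\subseteq[n]\times\mathbb F_q$ have at most $s^2$ elements. All $f\in\mathbb F_q[x]$ of degree less than $k$ such that $(i,f(\alpha_i))\in\Omega$ for at least $k+2s$ indices $i$ can be found in time $n^{O(n^2/s^2)}(\log p)^{O(1)}$.*

Put $m=k+2s$, and note that $s+1\le n$. Let $\mathcal P$ be the set of polynomials in $x$ of degree less than $k$ with coefficients in $\mathbb F_p[[T]]$. We view it inside the ring $\mathcal A=\mathbb F_p(x)[[T]]$. Subspaces of $\mathcal P$ are over $\mathbb F_p$, and the *order* of a series is its $T$-adic valuation.

Consider the derivation
$$D=(1+Tx)\,T\partial_T-Tx^2\partial_x.$$
It raises the $x$-degree of a polynomial by at most one. If $T^e$ divides $g\in\mathcal A$, then
$$Dg\equiv e\,g\pmod{T^{e+1}}.\tag{7}$$
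By (3) and the chain rule, every $f\in\mathbb F_p[[T]][x]$ satisfies
$$(Df)(w_i)\equiv(1+Tw_i)\,T\partial_T\big(f(w_i)\big)\pmod{T^M}.\tag{8}$$

### A. The Wronskian

**Lemma 5.2.** *Let $r\le n$, and let $f_1,\dots,f_r\in\mathcal P$ be linearly independent over $\mathbb F_p$ modulo $T^e$. Suppose that $E=e+G\le M$. Then the matrix $\mathbf W=(D^jf_l)_{0\le j<r,\,1\le l\le r}$ is nonsingular, and $T^{E-1}\mathbf W^{-1}$ has entries in $\mathcal A$.*

*Proof.* Let $\xi=x\sum_{a<M}(Tx)^a/a!$. Direct calculation gives $D\xi\equiv0\pmod{T^M}$. Since $\xi\equiv x\pmod T$, the ring $\mathcal A$ contains the field $K=\mathbb F_p(\xi)$, and reduction modulo $T$ maps $K$ isomorphically onto $\mathbb F_p(x)$. Modulo $T^M$, the map $D$ is $K$-linear.

*Step 1: the conclusion holds for any family that is independent over $K$ modulo $T^E$.*

Gaussian elimination on lowest coefficients gives an invertible matrix $C$ over $K$ such that the entries of $(g_1,\dots,g_r)=(f_1,\dots,f_r)C$ have distinct orders $e_1,\dots,e_r<E$. We have $\mathbf WC\equiv(D^jg_l)\pmod{T^M}$.

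By (7), the matrix $\mathbf WC\operatorname{diag}(T^{-e_l})$ has entries in $\mathcal A$. Modulo $T$, it is the Vandermonde matrix $(e_l^{\,j})$ times an invertible diagonal matrix. The $e_l$ are distinct modulo $p$, so this matrix is invertible over $\mathcal A$. This proves Step 1.

It remains to prove independence over $K$. Suppose instead that, after relabelling, $f_1,\dots,f_t$ is a minimal dependent subfamily. Then $t\ge2$, and
$$\sum_{l=1}^tc_l(\xi)f_l\equiv0\pmod{T^E}\tag{9}$$
for nonzero polynomials $c_l$ over $\mathbb F_p$ with greatest common divisor $1$.

*Step 2: each $c_l$ has degree at most $(n-1)(2n-3)$.*

Let $\mathbf W'$ be the Wronskian matrix of $f_1,\dots,f_{t-1}$, and let $\mathbf b=(D^jf_t)_{0\le j<t-1}$. Apply $D^j$ to (9) for $0\le j<t-1$ and multiply by the inverse of $\mathbf W'$. By Step 1 and Cramer's rule,
$$\frac{c_l(\xi)}{c_t(\xi)}\equiv-(\mathbf W'^{-1}\mathbf b)_l=\frac{\mu_l}{\mu_t}\pmod T\qquad(l<t).$$
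Here $\mu_1,\dots,\mu_t$ are signed maximal minors of $(\mathbf W'\mid\mathbf b)$. They have $x$-degree at most $(n-1)(2n-3)$.

Let $\nu_l\in\mathbb F_p[x]$ be the coefficient in $\mu_l$ of the lowest power of $T$ that occurs in $\mu_t$. Then $c_l(x)/c_t(x)=\nu_l/\nu_t$. Since the $c_l$ have no common factor, $(\nu_l)_l$ is a nonzero polynomial multiple of $(c_l(x))_l$. This proves Step 2.

*Step 3: relation (9) is impossible.* We use the classical bound on the order of vanishing of an exponential polynomial.

Let $\Delta=2n^2$, so that $G=\Delta^2$. Write $c_l(X)=\sum_jc_{lj}X^j$ and $h_j=x^j\sum_lc_{lj}f_l$. By Step 2, $h_j=0$ for $j\ge\Delta$, and every $h_j$ has $x$-degree less than $\Delta$. Relation (9) becomes
$$\sum_{0\le j<\Delta}h_j\sum_{a<M}\frac{(jTx)^a}{a!}\equiv0\pmod{T^E}.\tag{10}$$

By hypothesis, some $h_j$ is nonzero modulo $T^e$. Choose a monomial $T^{a_0}x^{b_0}$ of it with $a_0<e$, and put $\gamma=a_0-b_0<e$. For $0\le j,b<\Delta$, let $\zeta_{j,b}$ be the coefficient of $T^{\gamma+b}x^b$ in $h_j$. These numbers are not all zero.

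For $0\le v<G$ we have $\gamma+v<E$, so the coefficient of $T^{\gamma+v}x^v$ in (10) vanishes. Multiplying it by $v!$ gives
$$\sum_{j,b}\zeta_{j,b}\,\Big(\frac{d}{dX}\Big)^{b}X^v\,\Big|_{X=j}=0\qquad(0\le v<\Delta^2).$$
Since $\Delta<p$, Hermite interpolation shows that the derivatives of order less than $\Delta$ at $0,\dots,\Delta-1$ are independent functionals on polynomials of degree less than $\Delta^2$. So all $\zeta_{j,b}$ vanish, a contradiction. ∎

### B. The Subspace Design Property

The differential equation holds only modulo $T^M$, but the next lemma holds at every precision.

**Lemma 5.3.** *Let $U\subseteq\mathcal P$ have dimension $r\le n$. Suppose that reduction modulo $T^e$ is injective on $U$, where $e\ge1$. Put $E=e+G$ and*
$$U_i=\{f\in U:f(w_i)\equiv0\bmod T^E\}.$$
*Then $\sum_{i=1}^n\dim U_i\le r(k-1)+\binom r2$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial.

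First suppose that $E\le M$. Let $\mathbf W$ be the Wronskian matrix of a basis of $U$, and let $\omega\in\mathbb F_p[x]$ be the lowest nonzero $T$-coefficient of $\det\mathbf W$. Then $\deg\omega\le r(k-1)+\binom r2$. A change of basis only rescales $\omega$.

Fix $i$, and choose a basis whose first $d=\dim U_i$ members span $U_i$. By (8), $(D^jf_l)(w_i)\equiv0\pmod{T^E}$ for $l\le d$. Subtract these values from the corresponding entries of $\mathbf W$. The result is a matrix $\mathbf W+T^E\mathbf X$ whose first $d$ columns are divisible by $x-w_i$.

By Lemma 5.2, $\det(\mathbf I+T^E\mathbf W^{-1}\mathbf X)\equiv1\pmod T$. So $\det(\mathbf W+T^E\mathbf X)$ also has lowest coefficient $\omega$, and $(x-u_i)^d$ divides $\omega$. Summing over $i$ proves the bound.

Now suppose that $E>M$. Divide $U$ by the largest power of $T$ that divides all its members, and lower $e$ and $E$ accordingly. We may assume that $E>M$ still holds.

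For $j=1,\dots,r+1$, the dimension of $U$ modulo $T^{jG}$ lies between $1$ and $r$. So for some $j\le r$, the reductions modulo $T^{jG}$ and $T^{(j+1)G}$ have the same kernel $U'\ne U$. Note that $(j+1)G\le M<E$.

Let $U''$ be a complement of $U'$ in $U$. Projection along $U'$ maps $U_i$ into
$$\{f\in U'':f(w_i)\equiv0\bmod T^{(j+1)G}\},$$
with kernel $U_i\cap U'$. Apply the first case to $U''$ and the induction hypothesis to $U'$. Adding the two bounds completes the proof, since $\binom a2+\binom b2\le\binom{a+b}2$. ∎

### C. Decoding over Power Series

Let $\widetilde\Omega\subseteq[n]\times\mathbb F_p[T]$ have at most $s^2$ elements. Call $f\in\mathcal P$ an *$e$-solution* if, for at least $m$ indices $i$, there is $(i,z)\in\widetilde\Omega$ with $f(w_i)\equiv z\pmod{T^e}$. Call it an *exact solution* if this holds with equality.

Below, $\Lambda=n^{O(n^2/s^2)}$ is a bound depending only on $n$ and $s$. *Efficiently* means in time $\Lambda^{O(1)}$ times a polynomial in the input length.

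**Lemma 5.4.** *Let $e\ge1$, and let $V\subseteq\mathcal P$ be a subspace whose reduction modulo $T^{e+nG}$ has dimension at most $s$. Then the $(e+nG)$-solutions in $V$ have at most $\Lambda$ residues modulo $T^e$. From a basis of this reduction, one can efficiently compute a set of at most $\Lambda$ residues containing them.*

*Proof.* For $j=0,\dots,s+1$, the dimension of $V$ modulo $T^{e+jG}$ lies between $0$ and $s$. So two consecutive dimensions agree, say at precisions $e'$ and $E=e'+G\le e+nG$.

Let $U\subseteq V$ map isomorphically onto the reduction of $V$ modulo $T^E$. Reduction modulo $T^{e'}$ is then injective on $U$. Every $(e+nG)$-solution in $V$ is congruent modulo $T^E$ to an $E$-solution in $U$, so we may assume $U\ne0$.

Apply Lemma 5.3 to each subspace of $U$. It shows that the maps $\pi_i(f)=f(w_i)\bmod T^E$ satisfy (4) with $\kappa=(k+s)/n$. Now apply Theorem 4.1 with $\varepsilon=s/n$ and $\ell=s^2$. ∎

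**Lemma 5.5.** *For every $e\ge1$, the $(e+P)$-solutions have at most $\Lambda$ residues modulo $T^e$.*

*Proof.* By Lemma 5.4, applied to their span, it suffices to show that no $s+1$ of them are independent modulo $T^{e+nG}$. Suppose that some $s+1$ are, and let $U$ be their span. Define $U_i$ as in Lemma 5.3, at precision $e+nG+G=e+P$.

Let $\ell_i$ be the number of pairs of $\widetilde\Omega$ with first coordinate $i$. Let $r_i$ be the number of our $s+1$ solutions that agree with one of these pairs. Evaluation at $w_i$ maps the span of those $r_i$ solutions into a space of dimension at most $\ell_i$, so $\dim U_i\ge r_i-\ell_i$. Thus
$$\sum_i\dim U_i\ge(s+1)m-s^2>(s+1)(k+s),$$
contradicting Lemma 5.3. ∎

**Lemma 5.6.** *One can efficiently compute a set of at most $\Lambda$ residues modulo $T^{P+1}$ that contains the residue of every $M$-solution.*

*Proof.* For $(i,z)\in\widetilde\Omega$, put $z^{[0]}=z$ and $z^{[j+1]}=(1+Tw_i)\,T\partial_Tz^{[j]}$. Consider the linear system
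$$\sum_{j=0}^s\sum_{b=0}^s\beta_{j,b}\,w_i^{\,b}\,z^{[j]}=0\qquad\big((i,z)\in\widetilde\Omega\big).$$
It has more unknowns than equations. So we can compute a solution over $\mathbb F_p[T]$ whose entries are not all divisible by $T$. Put $B_j=\sum_b\beta_{j,b}x^b$ and
$$V=\Big\{f\in\mathcal P:\sum_{j=0}^sB_j\,D^jf\equiv0\bmod T^M\Big\}.$$
A basis of $V$ modulo $T^M$ is found by linear algebra over $\mathbb F_p$.

Let $f$ be an $M$-solution. The polynomial $\sum_jB_jD^jf$ has $x$-degree at most $k-1+2s<m$. By (8), it vanishes modulo $T^M$ at $m$ of the points $w_i$. The Vandermonde determinant of these points is a unit of $\mathbb F_p[[T]]$, so $f\in V$.

Suppose that $s+1$ members of $V$ were independent modulo $T^{M-G}$. Their Wronskian matrix would satisfy $(B_0,\dots,B_s)\mathbf W\equiv0\pmod{T^M}$. By Lemma 5.2, every $B_j$ would then be divisible by $T$, which is false.

Hence $V$ has dimension at most $s$ modulo $T^{M-G}$. Since $M-G=P+1+nG$, Lemma 5.4 applies with $e=P+1$. ∎

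**Proposition 5.7.** *Given $J\ge1$ in unary, one can efficiently compute a set of at most $\Lambda$ residues modulo $T^J$ that contains the residue of every exact solution.*

*Proof.* We construct such a set $\mathcal R_j$ for $j=0,\dots,J$, starting with $\mathcal R_0=\{0\}$. Residues modulo $T^j$ are represented by polynomials of $T$-degree less than $j$.

For each $g\in\mathcal R_j$, form the instance
$$\widetilde\Omega_g=\big\{\big(i,(z-g(w_i))/T^j\big):(i,z)\in\widetilde\Omega,\ T^j\mid z-g(w_i)\big\}$$
and apply Lemma 5.6 to it. For each output $h$, test whether $g+T^jh$ is a $(j+1+P)$-solution for $\widetilde\Omega$. If it is, put its residue modulo $T^{j+1}$ in $\mathcal R_{j+1}$. By Lemma 5.5, $|\mathcal R_{j+1}|\le\Lambda$.

Let $f$ be an exact solution with $f\equiv g\pmod{T^j}$. Then $(f-g)/T^j$ is an exact solution for $\widetilde\Omega_g$. So some output $h$ satisfies $g+T^jh\equiv f\pmod{T^{j+1+P}}$, and this candidate passes the test. ∎

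### D. Returning to the Finite Field

**Lemma 5.8.** *Let $\mathbf y\in\mathbb F_q^N$ with $N\le n^2$. In polynomial time one can compute $\mathbf z\in\mathbb F_p[T]^N$, of degree $n^{O(1)}$, such that every $\mathbf h\in\mathbb F_p[T]^N$ of degree at most $H$ satisfies*
$$\mathbf h\cdot\mathbf z=0\iff\mathbf h(\theta)\cdot\mathbf y=0.$$

*Proof.* The vectors $\mathbf h$ of degree at most $H$ with $\mathbf h(\theta)\cdot\mathbf y=0$ form an $\mathbb F_p$-space, and we can compute a basis of it. From that basis, select a basis $\mathbf h_1,\dots,\mathbf h_r$ of the $\mathbb F_p(T)$-span $\mathcal H$ of the space.

Let $\mathbf h\in\mathcal H$ have polynomial entries. Cramer's rule gives $\mu\mathbf h=\sum_l\mu_l\mathbf h_l$ with polynomials $\mu,\mu_l$, where $\mu\ne0$ and $\deg\mu\le NH$. Since $NH<[\mathbb F_q:\mathbb F_p]$, we have $\mu(\theta)\ne0$, and so $\mathbf h(\theta)\cdot\mathbf y=0$. For vectors of degree at most $H$, the right-hand condition is therefore equivalent to $\mathbf h\in\mathcal H$.

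Again by Cramer's rule, compute a basis $\mathbf z_0,\dots,\mathbf z_{N-r-1}$ of $\mathcal H^\perp$ with polynomial entries of degree at most $NH$. Put
$$\mathbf z=\sum_lT^{\,l((N+1)H+1)}\,\mathbf z_l.$$
If $\deg\mathbf h\le H$, the summands of $\mathbf h\cdot\mathbf z$ occupy disjoint ranges of exponents. So $\mathbf h\cdot\mathbf z=0$ exactly when $\mathbf h\cdot\mathbf z_l=0$ for all $l$, that is, when $\mathbf h\in\mathcal H$. ∎

*Proof of Theorem 5.1.* Write $\Omega=\{(i_a,y_a):a\in[N]\}$. The algorithm is as follows.

1. Compute $\mathbf z$ by Lemma 5.8, and set $\widetilde\Omega=\{(i_a,z_a):a\in[N]\}$.
2. Apply Proposition 5.7 with some $J=n^{O(1)}$ exceeding $H+\deg\mathbf z$.
3. For each output $g$, let $A_g=\{a:g(w_{i_a})\equiv z_a\bmod T^J\}$. Try to interpolate a polynomial of degree less than $k$ through the points $(\alpha_{i_a},y_a)$, $a\in A_g$. Output it if it has at least $m$ agreements with $\Omega$.

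The running time is as claimed. To prove correctness, take any set $I\subseteq[N]$ of $k+1$ indices with distinct $i_a$. Let $\mathbf h_I$ be supported on $I$, with entries the signed maximal minors of the matrix $(w_{i_a}^{\,j})_{0\le j<k,\,a\in I}$. Its degree is at most $\binom k2M\le H$.

The points $(w_{i_a},z_a)$, $a\in I$, lie on a polynomial of degree less than $k$ over $\mathbb F_p(T)$ exactly when $\mathbf h_I\cdot\mathbf z=0$. Likewise, the points $(\alpha_{i_a},y_a)$, $a\in I$, lie on one over $\mathbb F_q$ exactly when $\mathbf h_I(\theta)\cdot\mathbf y=0$. By Lemma 5.8, these conditions are equivalent.

Let $f$ be one of the required polynomials, and put $A=\{a:f(\alpha_{i_a})=y_a\}$. Then $|A|\ge m>k$, and the $i_a$ with $a\in A$ are distinct. By the equivalence above, a single polynomial $\tilde f$ of degree less than $k$ passes through all $(w_{i_a},z_a)$, $a\in A$. The differences $w_i-w_{i'}$, $i\ne i'$, are units of $\mathbb F_p[[T]]$, so $\tilde f\in\mathcal P$.

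Thus $\tilde f$ is an exact solution, and step 2 outputs $g=\tilde f\bmod T^J$. Clearly $A\subseteq A_g$.

Conversely, let $a\in A_g$. Let $I$ consist of $a$ and $k$ members $b\in A$ with $i_b\ne i_a$. The polynomial $\mathbf h_I\cdot\mathbf z$ is divisible by $T^J$ and has degree less than $J$, so it is zero. Hence $\mathbf h_I(\theta)\cdot\mathbf y=0$, which gives $y_a=f(\alpha_{i_a})$. So $A_g=A$, and step 3 outputs $f$. ∎

## VI. Insdel List Decoding up to Capacity

**Theorem 6.1.** *Let $k\ge1$, $R=k/n$, $\varepsilon>0$, $\tau_I\ge0$ and $0\le\tau_D\le1-R-\varepsilon$. Suppose that $n\ge128(1+\tau_I)/\varepsilon^2$. Then the code $\mathcal C_{n,k}$ of Definition 3 can be list decoded from $(\tau_I,\tau_D)$ errors in deterministic time*
$$2^{O((1+\tau_I)/\varepsilon^2)}\;n^{O(1/\varepsilon^2)}\;(\log p)^{O(1)}.$$

*Proof.* Let $\mathbf y$ have length $N$. We may assume $N\le(1+\tau_I)n$, since otherwise the list is empty. Put
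$$s=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4,\qquad B=\lceil128(1+\tau_I)/\varepsilon^2\rceil\le n.$$

Split each of $[n]$ and $[N]$ into $B$ consecutive, possibly empty, intervals of sizes at most $2n/B$ and $2(1+\tau_I)n/B$ respectively. This divides $[n]\times[N]$ into a $B\times B$ array of boxes.

A *staircase* is the union of the $2B-1$ boxes along a path from the first box to the last, in which each step increases one box coordinate by one. There are fewer than $4^B$ staircases. Each contains at most
$$2B\cdot\frac{2n}{B}\cdot\frac{2(1+\tau_I)n}{B}\le\frac{\varepsilon^2n^2}{16}\le s^2$$
points.

For each staircase $\Sigma$, apply Theorem 5.1 to $\Omega=\{(i,y_a):(i,a)\in\Sigma\}$. Keep the resulting codewords that satisfy (1).

Suppose that $\mathbf c$ satisfies (1). It has a common subsequence with $\mathbf y$ of length at least $k+\varepsilon n\ge k+2s$. The matched pairs $(i,a)$ increase in both coordinates, so they lie in one staircase, and $\mathbf c$ is found there. The time bound follows from $n/s\le4/\varepsilon$. ∎

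**Remark 1.** Every word of length $k-1$ is a prefix of $q$ codewords. So no polynomial-time decoder can list the codewords after more than $(1-R)n$ deletions.

**Remark 2.** For fixed $\varepsilon$, the running time for the explicit codes remains polynomial with $O(n\log n)$ insertions. The evaluation points do not depend on $k$, $\varepsilon$ or $\tau_I$.

## VII. List Decoding of Various Codes

### A. Reed–Solomon Codes Meeting the Half-Singleton Bound

The Reed–Solomon application in [LTX23] concerns codes of relative Levenshtein distance $1-2R$. The main theorem of that paper says that a code of minimum Levenshtein distance $2\delta n$ has list size at most $L\ge2$ whenever $\tau_D<\delta$ and $\tau_I<\rho^{(\delta,L)}(1-\tau_D)$, where
$$\rho^{(\delta,L)}(x)=\max_{r=1,\dots,L}\Big\{\frac{2L-r+1}{L+1}\,x-\frac Lr(1-\delta)\Big\}.$$
A random choice of the $u_i$ gives our codes this distance.

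**Theorem 7.1.** *Let $2k-1\le n$ and $p>\max\{M,4^nn^3\}$, and choose $u_1,\dots,u_n\in\mathbb F_p$ independently and uniformly. With probability at least $1-2/n$, the $u_i$ are distinct and $\mathcal C_{n,k}$ has minimum Levenshtein distance at least $2n-4k+4$.*

*In that case, fix $R=k/n$, and suppose that $\tau_D<1-2R$ and $\tau_I<\rho^{(1-2R,L)}(1-\tau_D)$. For large $n$, the code is list decoded from $(\tau_I,\tau_D)$ errors in time polynomial in $n$ and $\log p$, with list size at most $L$.*

*Proof.* For increasing $I,J\in[n]^{2k-1}$, let $F_{I,J}(X_1,\dots,X_n)$ be the determinant whose $a$-th row is
$$(1,X_{I_a},\dots,X_{I_a}^{k-1},X_{J_a},\dots,X_{J_a}^{k-1}).$$
Con, Shpilka and Tamo [CST23] prove that $F_{I,J}$ is a nonzero polynomial over every field when $I$ and $J$ agree in at most $k-1$ coordinates. They also prove that a Reed–Solomon code corrects $n-2k+1$ insdel errors if all these polynomials are nonzero at its evaluation points.

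There are at most $4^n$ such polynomials, each of degree less than $n^2$. By the Schwartz–Zippel lemma, with probability at least $1-2/n$ the $u_i$ are distinct and no $F_{I,J}(u_1,\dots,u_n)$ vanishes.

Then $F_{I,J}(w_1,\dots,w_n)$ has nonzero constant term and degree less than $H$, so it does not vanish at $\theta$. This gives the distance. The remaining claims follow from [LTX23] and from Theorem 6.1 with $\varepsilon=R$. ∎

### B. Folded Reed–Solomon Codes

In this subsection, $q>\sigma n$ is any prime power and $\gamma$ generates $\mathbb F_q^\times$. The $\sigma$-folded Reed–Solomon code of rate $R$ encodes a polynomial $f$ of degree less than $R\sigma n$ by the $n$ symbols
$$\pi_i(f)=\big(f(\gamma^{\sigma(i-1)}),\dots,f(\gamma^{\sigma i-1})\big).$$

**Theorem 7.2.** *Let $\ell\ge2$, $0<\varepsilon\le1-R$ and $\sigma\ge16\ell/\varepsilon^2$. Given input lists of size at most $\ell$, all codewords meeting at least $(R+\varepsilon)n$ of them can be found in deterministic time $(n\ell/\varepsilon)^{O(1/\varepsilon^2)}(\sigma\log q)^{O(1)}$.*

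*Proof.* The algorithm of [GW13] computes, in polynomial time, an affine space of dimension at most $4\ell/\varepsilon$ containing the required polynomials (see [BCDZ25, Theorem 2.7] for these constants). Let $V$ be its linear span.

By [GK16], a subspace $W\subseteq V$ of dimension $d\le4\ell/\varepsilon+1$ satisfies
$$\sum_i\dim(W\cap\ker\pi_i)\le\frac{d\,R\sigma n}{\sigma-d+1}\le(R+\varepsilon/2)\,nd.$$
Apply Theorem 4.1 with $\kappa=R+\varepsilon/2$ and gap $\varepsilon/2$. ∎

## Appendix: Proofs of the Preliminary Lemmas

**Proof of Lemma 2.1.** The entropic Brascamp–Lieb inequality ([CDK+13]; see [BCDZ25, Theorem 1.8]) states that if $\lambda$ is feasible, then every random variable $X$ on $V$ satisfies
$$\mathsf H(X)\le\sum_i\lambda_i\mathsf H(\pi_i(X)),$$
where $\mathsf H$ is Shannon entropy.

Let $Z$ be the left side of Lemma 2.1, and assume $Z>0$. Give $X$ the distribution $Z^{-1}\prod_ig_i(\pi_i(v))^{\lambda_i}$. Then
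$$\log Z=\mathsf H(X)+\sum_i\lambda_i\,\mathbb E\log g_i(\pi_i(X))\le\sum_i\lambda_i\big(\mathsf H(\pi_i(X))+\mathbb E\log g_i(\pi_i(X))\big).$$
By Jensen's inequality, the $i$-th bracket is at most $\log\sum_zg_i(z)$. ∎

**Proof of Lemma 2.2.** The constructive noncommutative rank algorithms of [IQS18] and [HH21] give the following. Given a basis of a space $\mathcal B$ of square matrices over a finite field, one can find in deterministic polynomial time a subspace $U$ maximizing $\dim U-\dim\mathcal B(U)$. Here $\mathcal B(U)$ is the span of the images of $U$. Padding with zero rows or columns extends this to rectangular matrices.

Take $\mathcal B$ to be a space of maps $V^b\to\bigoplus_iV_i^{b_i}$. It is spanned by the maps that apply some $\pi_i$ to one component and place the result in one copy of $V_i$.

For $U\subseteq V^b$, let $W$ be the sum of its $b$ projections to $V$. Then $\mathcal B(U)=\bigoplus_i\pi_i(W)^{b_i}$ and $\dim U\le b\dim W$, with equality for $U=W^b$. So an optimal $U$ yields an optimal $W$. ∎
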